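# Nearly Tight Pessimistic Estimators for Matrix Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic estimators turn matrix concentration inequalities into deterministic rounding algorithms. For general $n\times n$ matrices, the known polynomial-time estimators can overstate the error of randomized rounding by a factor $\sqrt{\log n}$, the gap in the noncommutative Khintchine inequality.

For every fixed $\varepsilon>0$, we construct in polynomial time an estimator that loses only a factor $\log^\varepsilon n$, with no assumption on the covariance. It gives a deterministic $O(\log^\varepsilon n)$-approximation to the high-probability norm of any Gaussian matrix. It also rounds any point of a matroid base polytope to a base, with spectral error at most $O(\log^\varepsilon n)$ times that of the Gaussian model, plus the additive term of the matrix Bernstein inequality. The main tool is a noncommutative substitute for the Sudakov–Fernique inequality.

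## 1 Introduction

Many deterministic rounding algorithms imitate a random one. They maintain a *pessimistic estimator* [15], a computable upper bound on the probability that the random algorithm fails, and they never let it increase. For a linear constraint little is lost, because the moment generating function of an independent sum can be computed exactly.

For a linear matrix inequality the corresponding quantity is $\mathbb E\operatorname{tr}\exp(\sum_i Z_i)$, and no efficient deterministic way to evaluate it is known. Wigderson and Xiao [20] and Harvey and Olver [10] work with upper bounds instead. Harvey and Olver proved that Tropp's bound [17] is concave along the moves of pipage rounding, so a matrix constraint can be combined with a hard matroid constraint. These bounds, however, are calibrated to commuting matrices. On other inputs random rounding can do much better than they predict.

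Free probability gives sharp inequalities when the summands are strongly noncommutative [3, 5]. Wang, Lau and Zhou [19] derandomized these in polynomial time. Between the commuting and free regimes, neither kind of estimator need be accurate. We show that deterministic rounding can nearly match the Gaussian model for every covariance, even when no formula for its norm is known.

### 1.1 Motivation and Results

Let $G=\sum_i g_iA_i$, where the $A_i$ are symmetric $n\times n$ matrices and the $g_i$ are independent standard Gaussians. Define
$$\sigma^2=\Big\|\sum_iA_i^2\Big\|,\qquad \sigma_*^2=\sup_{\|u\|=\|w\|=1}\sum_i\langle u,A_iw\rangle^2,\qquad \Lambda(G)=\mathbb E\|G\|+\sigma_*\sqrt{\log n}.$$
By Gaussian concentration, $\Lambda(G)$ is within a constant factor of the best bound on $\|G\|$ that holds with probability $1-1/n$. The noncommutative Khintchine inequality [13] gives
$$\sigma\lesssim\Lambda(G)\lesssim\sigma\sqrt{\log n},$$
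and both ends are attained. Computing moments of order $\log n$ determines $\Lambda(G)$ up to a constant, but takes time $n^{O(\log n)}$. To our knowledge, no deterministic polynomial-time algorithm was known to achieve ratio $o(\sqrt{\log n})$.

**Theorem 1.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm approximates $\Lambda(G)$ within a factor $O(\log^\varepsilon n)$, given arbitrary symmetric $A_1,\dots,A_m$.*

The approximation comes with an estimator, which we use for rounding.

**Theorem 2.** *Fix $\varepsilon>0$. Let $x$ be a point in the base polytope of a matroid on $[m]$, given by an independence oracle. Let $A_1,\dots,A_m$ be symmetric with $\|A_i\|\le R$, and let $G=\sum_i\sqrt{x_i}\,g_iA_i$. A deterministic polynomial-time algorithm finds a base $S$ with*
$$\Big\|\sum_{i\in S}A_i-\sum_ix_iA_i\Big\|=O\big(\Lambda(G)\log^\varepsilon n+R\log n\big).$$

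If all $x_i\le1/2$, the covariance of $G$ is within a factor $2$ of that of independent rounding. By moment universality [5], $\Lambda(G)$ then measures the error of independent rounding, up to constant factors and an additive $O(R\log^2n)$. The term $R\log n$ in Theorem 2 is necessary up to a factor $\log\log n$, already for diagonal matrices; see [10, Section 4.1].

Thus any bound on $\Lambda(G)$, however it is proved, yields a deterministic algorithm that also respects a matroid constraint. For a simple example, take $G=W\otimes I+I\otimes W'$ with independent normalized Gaussian Wigner matrices $W,W'$. Here $\Lambda(G)=O(1)$, while the general bounds behind [10, 19, 20] are at least of order $\sqrt{\log n}$.

When its freeness hypothesis holds, [19] is more precise than Theorem 2 for independent sums, since it attains the sharp leading constant. For diagonal matrices, better approximations than Theorem 1 are known [8, 14]. Our running time has exponent $O(\varepsilon^{-3})$, and we do not know whether a constant factor is achievable in polynomial time.

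### 1.2 Techniques

In the diagonal case, the Sudakov–Fernique inequality lets one replace $G$ by a Gaussian matrix with few summands and nearly the same covariance. This is Meka's approach [14]. For general matrices, sampling preserves $\Gamma=\sum_iA_i\otimes A_i$ in operator norm, but that does not preserve $\|G\|$. For example, $A_i=(e_0e_i^{\mathsf T}+e_ie_0^{\mathsf T})/\sqrt m$ has $\|\Gamma\|=O(m^{-1/2})$ and $\|G\|\approx1$. We overcome this with three ideas.

- The Hessian of $\operatorname{tr}e^H$ is a sum over pairs of eigenvalues of $H$. Knowing $\Gamma$ to accuracy $e^{-L}$ determines the contribution of pairs at distance at most about $L$. We therefore keep one sample for each scale $L$, of size $e^{O(L)}$.

- We couple the sample at scale $L$ to harmonic oscillators in which a particle costs energy $\Theta(L)$. Weakening the coupling pays for that scale of the Hessian. Only $O(\log n/L)$ particles are needed, so the resulting matrix has polynomial size.

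- A badly chosen sample can have a large norm. We construct each sample from the previous one. A new comparison theorem shows that testing states with few particles limits the growth to a factor $1+O(\varepsilon)$ per step. There are $O(\log\log n)$ steps.

Representing a Gaussian matrix on Fock space is classical. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [4] use this representation to prove matrix concentration inequalities. The oscillator model and its thermal representation come from physics [2, 12]. Reducing size by repeated square roots is familiar from derandomized dimension reduction [11]. Our use of Stahl's theorem follows Tropp [18].

## 2 Preliminaries

Write $p=\log n$ and $\ell=\log p$. By padding with zeros, we assume $n$ exceeds a constant depending on $\varepsilon$. All numerical quantities can be evaluated to polynomially many bits, and we ignore these rounding errors.

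A *system* is a list $\mathcal B=(B_1,\dots,B_m)$ of real symmetric $n\times n$ matrices. Define
$$G_{\mathcal B}=\sum_ig_iB_i,\qquad \Gamma_{\mathcal B}=\sum_iB_i\otimes B_i,\qquad F(\mathcal B)=\log\mathbb E\,e^{\lambda_{\max}(G_{\mathcal B})}.$$
We write $\sigma(\mathcal B)$ and $\Lambda(\mathcal B)$ for the parameters of $G_{\mathcal B}$. The function $t\mapsto F(t\mathcal B)$ is convex and vanishes at $0$. Gaussian concentration gives $\sigma\le\Lambda$ and $F\le\mathbb E\|G\|+\sigma_*^2/2$. In particular, $\Lambda\le p/2$ implies $F\le p$.

Let $L^2(\mathbb R^m)$ carry the Gaussian measure. Put $a_i=\partial/\partial g_i$, so that $a_i+a_i^*=g_i$ and $[a_i,a_j^*]=\delta_{ij}$. The operator $N=\sum_ia_i^*a_i$ counts *particles*. Its eigenspace $N=k$ consists of the Hermite polynomials of degree $k$ and is isomorphic to $\operatorname{Sym}^k(\mathbb C^m)$. On $\mathbb C^n\otimes L^2(\mathbb R^m)$, multiplication by $G_{\mathcal B}$ is
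$$V_{\mathcal B}=\sum_iB_i\otimes(a_i+a_i^*).$$
We usually omit tensor products with the identity.

Let $v_K(\mathcal B)$ be the norm of the compression of $V_{\mathcal B}$ to $N\le K$. This compression has dimension at most $n(m+1)^K$. The quantity $v_K$ is nondecreasing in $K$, depends only on the law of $G_{\mathcal B}$, and satisfies $v_1=\sigma$.

**Claim 3.** *Let $K\ge1$, $\omega>0$ and $v=v_K(\mathcal B)$. Then*
$$\text{(a)}\quad v\le F(\mathcal B)+2K,\qquad\qquad\text{(b)}\quad V_{\mathcal B}-\omega N\preceq v+\frac{v^2}{\omega K}.$$

*Proof.* For a unit vector $\psi$, the entropy inequality and the Gaussian logarithmic Sobolev inequality [9] give
$$\langle\psi,V_{\mathcal B}\psi\rangle\le\mathbb E\big[|\psi|^2\lambda_{\max}(G_{\mathcal B})\big]\le F(\mathcal B)+\operatorname{Ent}|\psi|^2\le F(\mathcal B)+2\langle\psi,N\psi\rangle.$$
Conjugation by $(-1)^N$ shows that the compression has symmetric spectrum. This proves (a).

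Let $V_k$ be the block of $V_{\mathcal B}$ from $N=k$ to $N=k-1$. Then $V_k/\sqrt k$ is one fixed map, acting on $\mathbb C^n$ and the first particle, restricted to $\mathbb C^n\otimes\operatorname{Sym}^k$. Since $\operatorname{Sym}^{k+1}\subseteq\operatorname{Sym}^k\otimes\mathbb C^m$, the ratio $\|V_k\|^2/k$ is nonincreasing. Hence for $k>K$,
$$2|\langle\psi_{k-1},V_k\psi_k\rangle|\le\omega k\|\psi_k\|^2+\frac{v^2}{\omega K}\|\psi_{k-1}\|^2 .$$
The blocks with $k\le K$ contribute at most $v$. Summing proves (b). ∎

## 3 Ladders and Pessimistic Estimators

### 3.1 Ladders

Let $m_0=n^5$ and $m_{j+1}=\lceil\sqrt{m_j}\,\rceil$. Let $r$ be the last index with $m_r\ge e^{\ell^2}$. Then $r\le3\ell$ and $m_r\le e^{2\ell^2}$. For large $n$, each of $m_0,\dots,m_r$ exceeds any fixed power of $p$.

**Definition.** A *ladder* for a system $\mathcal A$ is a sequence of systems $\mathcal B_0,\dots,\mathcal B_r$ such that $\mathcal B_j$ has $m_j$ matrices and
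$$\|\Gamma_{\mathcal B_j}-\Gamma_{\mathcal A}\|\le2\sigma(\mathcal A)^2m_j^{-1/4}.$$
Its *height* is
$$h=\sigma(\mathcal A)+\max_jv_{K_j}(\mathcal B_j),\qquad\text{where } K_j=\lceil6p/\log m_j\rceil .$$

One can verify a ladder and compute its height in polynomial time. Scaling $\mathcal A$ and its ladder scales the height by the same factor.

### 3.2 The Estimator

A ladder of small height yields an estimator for every martingale whose covariance is dominated by that of $G_{\mathcal A}$. The proof is in Appendix B.

**Theorem 4.** *Given a ladder for $\mathcal A$ of height at most $p/\ell^4$, one can evaluate in polynomial time a function $U(H,\tau)$, for symmetric $H$ and $\tau\in[0,1]$, with the following properties.*

1. *$U(H,\tau)\ge\operatorname{tr}e^H$ and $U(0,1)\le n^4$.*
2. *Let $0\le\delta\le\tau$. Let $W$ be a random symmetric matrix with $\mathbb EW=0$, $\|W\|\le1$ and $\operatorname{Cov}W\preceq\delta\operatorname{Cov}G_{\mathcal A}$. Then*
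$$\mathbb E\,U(H+W,\tau-\delta)\le U(H,\tau).$$

Here $\operatorname{Cov}$ denotes the covariance matrix of the entries. For comparison, the usual variance-based estimator starts at $n^{O(1)}$ only when $\sigma(\mathcal A)\sqrt p=O(p)$. In Theorem 4 the height takes the place of $\sigma\sqrt p$.

### 3.3 Finding a Ladder

**Theorem 5.** *Every system $\mathcal A$ has a ladder of height $O(\Lambda(\mathcal A))$. For fixed $\varepsilon>0$, a ladder of height $O(p^\varepsilon\Lambda(\mathcal A))$ can be found deterministically in polynomial time.*

The proof is in Appendix D. It rests on our main technical result, which is proved in Appendix C.

**Theorem 6.** *Let $0<\varepsilon\le1/4$ and $L\ge2/\varepsilon^2$. Suppose that $\|\Gamma_{\mathcal C}-\Gamma_{\mathcal A}\|\le e^{-L}$. For any $K\ge1$, with $v=v_K(\mathcal C)$,*
$$(1-2\varepsilon)F(\mathcal C)\le F(\mathcal A)+(1+\varepsilon)\Big(v+\frac{v^2}{\varepsilon LK}\Big)+p+O\big(1+\sigma(\mathcal C)^2e^{-\varepsilon^2L/2}\big).$$
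*The implied constant is absolute.*

So if $G_{\mathcal C}$ is much larger than $G_{\mathcal A}$, the excess is already visible on states with few particles. We apply the theorem repeatedly, so it is essential that the coefficient of $v$ is close to $1$.

## 4 Applications

### 4.1 The norm of a Gaussian matrix

**Corollary 7.** *Every ladder for $\mathcal A$ has height $h=\Omega(\Lambda(\mathcal A)/\ell^4)$.*

*Proof.* Scale so that $h=p/\ell^4$. For large $M$, apply Theorem 4 with $\delta=1/M$ to $M$ independent copies of $M^{-1/2}\sum_i\pm A_i$. The central limit theorem and Fatou's lemma give $\mathbb E\operatorname{tr}e^{G_{\mathcal A}}\le n^4$. By symmetry, $\mathbb Ee^{\|G_{\mathcal A}\|}\le2n^4$. Both $\mathbb E\|G_{\mathcal A}\|$ and $\sigma_*^2/2$ are at most the logarithm of this expectation. Hence $\Lambda(\mathcal A)=O(p)$. ∎

Theorem 1 follows by computing the height of the ladder from Theorem 5.

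Moreover, the minimum height of a ladder determines $\Lambda$ within a factor $O((\log\log n)^4)$. Bounds of this quality therefore always have certificates that can be checked in polynomial time. The larger factor $\log^\varepsilon n$ arises only in the search for a certificate.

### 4.2 Rounding in a matroid polytope

The last stage of our algorithm is deterministic pipage rounding, in the form given in [10, Section 3.1]. Suppose $g$ is efficiently computable and *concave under swaps*, meaning concave in every direction $e_a-e_b$. Then from any point $y$ of the base polytope one can find a vertex $z$ with $g(z)\le g(y)$.

**Claim 8.** *If $\|A_i\|\le R$ and $0\le\theta R\le1/4$, then*
$$g(z)=\operatorname{tr}\exp\Big(\theta\sum_i(z_i-y_i)A_i+4\theta^2\sum_iz_i(1-z_i)A_i^2\Big)$$
*is concave under swaps on $[0,1]^m$.*

*Proof.* Let $X$ be the exponent, and differentiate along $e_a-e_b$. Then $X'=\theta(\tilde A_a-\tilde A_b)$, where $\tilde A_i=A_i+4\theta(1-2z_i)A_i^2$ satisfies $\tilde A_i^2\preceq4A_i^2$. Therefore
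$$(X')^2\preceq8\theta^2(A_a^2+A_b^2)=-X''.$$
The logarithmic mean is at most the arithmetic mean, so $g''\le\operatorname{tr}e^X(X''+(X')^2)\le0$. ∎

Pipage rounding can increase a small coordinate and hence its future variance, whereas Theorem 4 needs a covariance bound fixed in advance. We therefore begin with a different walk, whose exchanges are those used for contention resolution in [1].

*Proof of Theorem 2.* Replace $A_i$ by $\operatorname{diag}(A_i,-A_i)$, so that it suffices to bound $\lambda_{\max}$. Let $h$ be the height given by Theorem 5 for $\mathcal A=(\sqrt{x_i}A_i)_i$. Set
$$\theta=\min\Big\{\frac1{4R},\frac p{4\ell^5h}\Big\},\qquad M=\lceil4\ell m\rceil,\qquad\eta=\frac{4\ell}M .$$

*The walk.* Maintain a convex combination of bases $y=\sum_k\alpha_k\chi(S_k)$ and a set $J$ contained in every $S_k$. Initially $y=x$ and $J=\emptyset$. Such a decomposition can be found in polynomial time [7].

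By Brualdi's theorem [6], there are bijections $\pi_{kl}:S_k\to S_l$ that fix $S_k\cap S_l$ and for which $S_l+i-\pi_{kl}(i)$ is always a base. They can be found by bipartite matching.

In one step, choose the pair $(k,i)$ with probability $\eta\alpha_k$ for each $i\in S_k\setminus J$. With the remaining probability, do nothing. If $(k,i)$ is chosen, replace each $S_l$ that does not contain $i$ by $S_l+i-\pi_{kl}(i)$, and add $i$ to $J$.

The increment of $y$ is $d=e_i-\sum_l\alpha_le_{\pi_{kl}(i)}$. Coordinates outside $J$ have never increased. Since $\pi_{kl}$ maps $S_k\setminus J$ onto $S_l\setminus J$, for every vector $u$ we have
$$\mathbb Ed=0,\qquad\mathbb E\langle u,d\rangle^2\le4\eta\sum_{i\notin J}y_iu_i^2\le4\eta\sum_ix_iu_i^2 .$$
Thus $W=\theta\sum_id_iA_i$ satisfies the hypotheses of Theorem 4 with $\delta=1/M$, for the system $4\sqrt\ell\,\theta\mathcal A$. The scaled ladder has height at most $p/\ell^4$. Let $U$ be the resulting estimator.

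*The remaining variance.* Put $Y=\sum_{i\notin J}y_iA_i^2$. A step decreases $Y$ by a matrix $\Delta$, equal to $\sum_l\alpha_lA_{\pi_{kl}(i)}^2$ if $(k,i)$ is chosen and to $0$ otherwise. We have $0\preceq\Delta\preceq R^2I$ and $\mathbb E\Delta=\eta Y$.

Let $\theta_s=\theta^2(1-\eta/2)^{M-s}$. By Golden–Thompson and the inequality $e^{-t}\le1-t/2$ on $[0,1]$,
$$\mathbb E\operatorname{tr}e^{\theta_{s+1}(Y-\Delta)}\le\operatorname{tr}\big[e^{\theta_{s+1}Y}(I-\tfrac\eta2\theta_{s+1}Y)\big]\le\operatorname{tr}e^{\theta_sY}.$$

*The algorithm.* We have shown that
$$U\Big(\theta\sum_i(y_i-x_i)A_i,\ 1-\frac sM\Big)+\operatorname{tr}e^{\theta_sY}$$
is a supermartingale in the step number $s$. It starts below $2n^4$, because $\theta_0\|Y\|\le\theta^2\sigma(\mathcal A)^2/p^2\le1$. At each step, choose the outcome that minimizes it. After $M$ steps,
$$\lambda_{\max}\Big(\theta\sum_i(y_i-x_i)A_i\Big)=O(p)\qquad\text{and}\qquad\theta^2\|Y\|=O(p).$$

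Now run pipage rounding from $y$ with the function of Claim 8. Since $g(y)\le ne^{4\theta^2\|Y\|}$, the vertex $z$ satisfies $\lambda_{\max}(\theta\sum_i(z_i-y_i)A_i)=O(p)$. The total error is $O(p/\theta)=O(\ell^5h+Rp)$. Applying Theorem 5 with $\varepsilon/2$ absorbs the factor $\ell^5$. ∎

### 4.3 Independent sums and semidefinite programs

**Corollary 9.** *Let $Z_1,\dots,Z_k$ be independent, centered, symmetric random matrices with explicitly given finite distributions and $\|Z_i\|\le R$. Let $G$ be the centered Gaussian matrix with the covariance of $\sum_iZ_i$. In deterministic polynomial time one can find an outcome of $\sum_iZ_i$ with norm $O(\Lambda(G)\log^\varepsilon n+R\log n)$.*

*Proof.* Apply Theorem 2 to the partition matroid that chooses one outcome of each $Z_i$, with $x$ the vector of probabilities. ∎

Now consider the setting of [10]. Suppose that $0\preceq A_i\preceq RB$ and $\sum_ix_iA_i\preceq B$, with $x$ in a matroid base polytope. Apply Theorem 2 to the matrices $B^{-1/2}A_iB^{-1/2}$ on the range of $B$. It gives a base $S$ with
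$$\sum_{i\in S}A_i\preceq\big(1+O(\Lambda\log^\varepsilon n+R\log n)\big)B .$$
The bound of [10] has $\sqrt{R\log n}$ in place of $\Lambda\log^\varepsilon n$. Here $\sigma\le\sqrt R$, so that bound corresponds to the largest possible value of $\Lambda$. One can run both algorithms and keep the better base.

## Appendix A. Correlations in a Gibbs State

Let $\rho=e^{\mathbf H}/\operatorname{tr}e^{\mathbf H}$ be a density operator on $\mathbb C^n\otimes\mathcal H$, and write $\langle X\rangle=\operatorname{tr}\rho X$. For a system $\mathcal B$ define
$$c_{\mathcal B}(s)=\sum_i\operatorname{tr}(\rho^sB_i\rho^{1-s}B_i),\qquad Q_0(\mathcal B)=\int_0^1c_{\mathcal B},\qquad Q_\omega(\mathcal B)=\int_0^1\kappa_\omega c_{\mathcal B},$$
where, for $\omega>0$,
$$\kappa_\omega(s)=\frac{e^{-\omega s}+e^{-\omega(1-s)}}{1-e^{-\omega}} .$$
Duhamel's formula gives
$$\frac{d^2}{dt^2}\Big|_{t=0}\operatorname{tr}e^{\mathbf H+tW}=Q_0(W)\operatorname{tr}e^{\mathbf H}.\tag{1}$$

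Work in an eigenbasis of $\rho$, with eigenvalues $\rho_k$. Let $\nu_{\mathcal B}$ be the measure that puts mass $\sqrt{\rho_k\rho_l}\sum_i|(B_i)_{kl}|^2$ at $\log(\rho_k/\rho_l)$, for all $k,l$. It is positive and symmetric, and
$$c_{\mathcal B}(s)=\int e^{(s-1/2)x}\,d\nu_{\mathcal B}(x).$$
So $c_{\mathcal B}$ is convex and symmetric about $1/2$, and $0\le c_{\mathcal B}(s)\le c_{\mathcal B}(0)\le\sigma(\mathcal B)^2$. Also, $W\mapsto Q_0(W)$ is a positive semidefinite quadratic form.

Write $Q_0=\int w_0\,d\nu$ and $Q_\omega=\int w_\omega\,d\nu$. Integrating in $s$ gives
$$w_0(x)=\frac{2\sinh(x/2)}x\le\frac{e^{|x|/2}}{\max(1,|x|)},\qquad w_\omega(x)\ge\frac{e^{|x|/2}}{|x|+\omega}.$$
For the second inequality, keep just one of the two terms of $\kappa_\omega$. Consequently,
$$w_0(x)\le\Big(1+\frac\omega{\max(1,|x|)}\Big)w_\omega(x),\qquad\int_{|x|\ge L}w_0\,d\nu_{\mathcal B}\le\frac{2\sigma(\mathcal B)^2}L .\tag{2}$$

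**Lemma 10.** *Let $L\ge1$, and let $\chi:\mathbb R\to[0,1]$ be $2$-Lipschitz and supported on $[-2L,2L]$. Then*
$$\Big|\int w_0\chi\,d(\nu_{\mathcal B}-\nu_{\mathcal C})\Big|\le O(e^L)\,\|\Gamma_{\mathcal B}-\Gamma_{\mathcal C}\| .$$

*Proof.* The Fourier transform of $\nu_{\mathcal B}$ at $t$ is $\sum_i\operatorname{tr}(X^*B_iXB_i)$, where $X=\rho^{1/2-\mathrm it}$ has Hilbert–Schmidt norm $1$. On Hilbert–Schmidt operators, the map $X\mapsto\sum_iB_iXB_i$ is $\Gamma_{\mathcal B}$ tensored with an identity. So the two Fourier transforms differ by at most $\|\Gamma_{\mathcal B}-\Gamma_{\mathcal C}\|$ everywhere.

For $f=w_0\chi$ we have $\|\hat f\|_1=O(\|f\|_2+\|f'\|_2)=O(e^L)$. Fourier inversion completes the proof. ∎

We will use the cutoffs $\chi_L(x)=\min\{1,(2-|x|/L)_+\}$.

Finally, suppose that $[\mathbf H,a]=\omega a-Y$. Then for $0<s<u$,
$$\frac d{ds}\big(e^{-\omega s}\rho^sa\rho^{u-s}\big)=-e^{-\omega s}\rho^sY\rho^{u-s}.\tag{3}$$
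If $B$ commutes with $a$, integrate with $u=1$, multiply by $B$ and take traces. This gives
$$\langle Ba\rangle=\frac1{1-e^{-\omega}}\int_0^1e^{-\omega s}\operatorname{tr}(B\rho^sY\rho^{1-s})\,ds .\tag{4}$$

## Appendix B. Proof of Theorem 4

**Construction.** Let $j_0$ be the first index with $\log m_{j_0}\le p/\ell^2$. Then $\log m_{j_0}\ge p/(2\ell^2)$. All sums over $j$ in this appendix run from $j_0$ to $r$.

Give each $\mathcal B_j$ its own Gaussian variables, with number operator $N_j$. Put
$$\omega_j=4\log m_j,\qquad D=\sum_j\omega_jN_j,\qquad V=\sum_jV_{\mathcal B_j},\qquad P=\mathbf 1[D\le20p].$$
With $t=\ell^2(1+\tau)$, define on the range of $P$
$$\mathbf H=H+tPVP-D,\qquad U(H,\tau)=n^\tau\operatorname{tr}e^{\mathbf H}.$$

On the oscillator space, $\operatorname{tr}e^{-D/2}=\prod_j(1-m_j^{-2})^{-m_j}\le2$. So $\mathbf H$ has dimension at most $2n^{11}$.

On the range of $P$ we have $N_j+1\le K_j$. Therefore
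$$\|tVP\|\le2\ell^2(r+1)h\le p .\tag{5}$$
This gives $U(0,1)\le2n^3\le n^4$. Compressing $\mathbf H$ to $D=0$ gives $U(H,\tau)\ge\operatorname{tr}e^H$. So property 1 holds.

For property 2, fix $H$ and $\tau$, and let $\rho$ be the Gibbs state of $\mathbf H$. The main task is to prove
$$\partial_\tau\log U\ge Q_0(\mathcal A).\tag{6}$$

**Step 1: the boundary has small probability.** Let $\bar\omega=\max_j\omega_j\le4p/\ell^2$ and $\Pi_y=\mathbf 1[D>y]$. We claim that
$$\langle\Pi_{20p-\bar\omega}\rangle\le e^{-\ell^2}.\tag{7}$$

Write $\lambda=\lambda_{\max}(H)$, so that $\operatorname{tr}e^{\mathbf H}\ge e^\lambda$. The eigenvalues of $\mathbf H$ below $\lambda-10p$ have total Gibbs weight at most
$$e^{-\lambda}e^{(\lambda-10p)/2}\operatorname{tr}e^{\mathbf H/2}\le2ne^{-9p/2}\le e^{-3p}.$$

Let $\psi$ be a unit eigenvector with eigenvalue $E\ge\lambda-10p$, and let $y\ge14p$. By (5), $E-\Pi_y\mathbf H\Pi_y\succeq3p$ on the range of $\Pi_y$. Since $V$ changes $D$ by at most $\bar\omega$,
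$$(E-\Pi_y\mathbf H\Pi_y)\Pi_y\psi=t\,\Pi_yPVP(1-\Pi_y)\Pi_{y-\bar\omega}\psi .$$
Hence $\|\Pi_y\psi\|\le\frac13\|\Pi_{y-\bar\omega}\psi\|$. This can be iterated at least $\ell^2$ times between $14p$ and $20p-\bar\omega$, which proves (7).

**Step 2: the gain from the coupling.** Let $B_i$ be a matrix of $\mathcal B_j$ and let $a_i$ be its oscillator. The range of $P$ is invariant under $a_i$, and on that range
$$[\mathbf H,a_i]=\omega_ja_i-tB_i+E_i,\qquad E_i=tPa_i(1-P)VP .$$
There are at most $p$ particles when $D\le21p$. So (5) gives $\sum_iE_i^*E_i\preceq p^3\,\Pi_{20p-\bar\omega}$.

Apply (4) with $Y=tB_i-E_i$ and sum over the matrices of $\mathcal B_j$. We bound the terms containing $E_i$. For $s\le1/2$, Cauchy–Schwarz, (7) and $\sigma(\mathcal B_j)\le h\le p$ give
$$\Big|\sum_i\operatorname{tr}(B_i\rho^sE_i\rho^{1-s})\Big|\le c_{\mathcal B_j}(2s)^{1/2}\Big\langle\sum_iE_i^*E_i\Big\rangle^{1/2}\le p^{5/2}e^{-\ell^2/2}.$$
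For $s>1/2$, Hölder's inequality bounds the same sum by $m_jp^{5/2}$, and its weight in (4) is $O(m_j^{-2})$. By the symmetry of $c_{\mathcal B_j}$, we conclude that
$$\langle PVP\rangle\ge t\sum_jQ_{\omega_j}(\mathcal B_j)-p^{O(1)}e^{-\ell^2/2}.$$
Therefore
$$\partial_\tau\log U=p+\ell^2\langle PVP\rangle\ge p-1+\ell^4\sum_jQ_{\omega_j}(\mathcal B_j).\tag{8}$$

**Step 3: decomposing the Hessian.** Let $L_j=\frac15\log m_j$. Split $Q_0(\mathcal A)=\int w_0\,d\nu_{\mathcal A}$ using the partition of unity
$$1=(1-\chi_{L_{j_0}})+\sum_{j_0\le j<r}(\chi_{L_j}-\chi_{L_{j+1}})+\chi_{L_r}.$$
By (2), the first part is at most $2h^2/L_{j_0}\le p/2$.

In the part indexed by $j\le r$, Lemma 10 replaces $\nu_{\mathcal A}$ by $\nu_{\mathcal B_j}$ with error $O(p^2m_j^{-1/20})$. For $j<r$, this part is supported on $|x|\ge L_{j+1}\ge\omega_j/40$, where (2) gives $w_0\le41w_{\omega_j}$. For $j=r$ we use $w_0\le(1+8\ell^2)w_{\omega_r}$. Thus
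$$Q_0(\mathcal A)\le\frac p2+1+O(\ell^2)\sum_jQ_{\omega_j}(\mathcal B_j).$$
Together with (8), this proves (6).

**Step 4: finite increments.** Stahl's theorem [16] states that for Hermitian $X$ and $W$, the function $z\mapsto\operatorname{tr}e^{X+zW}$ equals $\int e^{zy}\,d\mu(y)$ for a positive measure $\mu$ on $[\lambda_{\min}(W),\lambda_{\max}(W)]$.

Since $e^y\le1+y+y^2$ on $[-1,1]$, equation (1) gives
$$\mathbb E\,U(H+W,\tau-\delta)\le U(H,\tau-\delta)\big(1+\mathbb E\,Q_0(W)\big)\le U(H,\tau-\delta)\,e^{\delta Q_0(\mathcal A)} .$$
Here $Q_0$ refers to the Gibbs state at $(H,\tau-\delta)$. By (6) and the convexity of $\log U$ in $\tau$, the right side is at most $U(H,\tau)$. ∎

## Appendix C. Proof of Theorem 6

Here the number of particles is unrestricted. For a system $\mathcal B$ of $m$ matrices, put
$$\mathbf H=H+V_{\mathcal B}-\omega N,\qquad Z(H;\mathcal B,\omega)=(1-e^{-\omega})^m\operatorname{tr}e^{\mathbf H}.$$
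The normalization ensures that $Z(H;0,\omega)=\operatorname{tr}e^H$.

Since $V_{\mathcal B}(N+1)^{-1/2}$ is bounded, $\mathbf H$ is self-adjoint on the domain of $N$, and $Ne^{s\mathbf H}$ is trace class for all $s>0$. Identities (3) and (4) remain valid, as one checks on matrix elements between eigenvectors. We have $[\mathbf H,a_i]=\omega a_i-B_i$, so (4) gives
$$\langle V_{\mathcal B}\rangle=Q_\omega(\mathcal B).\tag{9}$$

We will need $\omega$ much smaller than $\log m$. The oscillators then have very large entropy, and bounding $\operatorname{tr}e^{\mathbf H}$ directly by its top eigenvalue is useless. The next lemma shows that the normalization cancels this entropy.

**Lemma 11.** *Let $\Psi=\lambda_{\max}(V_{\mathcal B}-\omega N)$. For every $\beta>0$,*
$$\frac d{d\beta}\log Z(0;\beta\mathcal B,\beta\omega)\le\Psi+\frac{2\sigma(\mathcal B)^2}\omega e^{-\beta\omega/2}.$$

*Proof.* By scaling, assume $\beta=1$. Let $\alpha=(1-e^{-\omega})^{-1}$, $\bar N=m/(e^\omega-1)$ and $c=c_{\mathcal B}$. The derivative equals $\langle V_{\mathcal B}\rangle-\omega(\langle N\rangle-\bar N)$. By (9),
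$$\langle V_{\mathcal B}\rangle=2\alpha\int_0^1e^{-\omega s}c(s)\,ds .\tag{10}$$

Integrate (3) with $u=1$, multiply by $a_i^*$, take traces and sum over $i$. Using $a_ia_i^*=a_i^*a_i+1$ and taking adjoints, we get
$$\langle N\rangle-\bar N=\alpha\int_0^1e^{-\omega s}f(s)\,ds,\qquad f(s)=\sum_i\operatorname{tr}(B_i\rho^sa_i\rho^{1-s}).$$
By (3) again, $(e^{-\omega s}f)'=-e^{-\omega s}c$. Also $f(1)=\langle V_{\mathcal B}\rangle/2\ge0$. Integration by parts gives
$$\langle N\rangle-\bar N\ge\alpha\int_0^1se^{-\omega s}c(s)\,ds .\tag{11}$$

We now build a trial state for $\Psi$. On Hilbert–Schmidt operators, define
$$b_iX=\sqrt\alpha\,\big(a_iX-e^{-\omega/2}Xa_i\big).$$
These satisfy $[b_i,b_j^*]=\delta_{ij}$. They are obtained from left multiplication by $a_i$ through the standard Bogoliubov unitary of the thermal representation [2]. That unitary acts only on the oscillator factors, so it commutes with left multiplication by $B_i$. Hence
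$$\sum_iB_i(b_i+b_i^*)-\omega\sum_ib_i^*b_i\preceq\Psi .$$

Test this on the unit vector $\xi=\rho^{1/2}$. By (3) with $u=1/2$,
$$b_i\xi=\sqrt\alpha\int_0^{1/2}e^{-\omega s}\rho^sB_i\rho^{1/2-s}\,ds .$$
Therefore
$$\sum_i\langle\xi,B_ib_i\xi\rangle=\sqrt\alpha\int_0^{1/2}e^{-\omega s}c(s)\,ds,\qquad\sum_i\|b_i\xi\|^2=\alpha\int_0^{1/2}\!\!\int_0^{1/2}e^{-\omega(s+s')}c(s+s')\,ds\,ds'.$$
Since $c\ge0$ and $\alpha\ge1$,
$$\Psi\ge2\int_0^{1/2}e^{-\omega s}c(s)\,ds-\omega\alpha\int_0^1se^{-\omega s}c(s)\,ds .$$
Combining this with (10) and (11), the derivative exceeds $\Psi$ by at most
$$2\int_0^1(\alpha-\mathbf 1_{s\le1/2})e^{-\omega s}c(s)\,ds\le\frac{2\sigma(\mathcal B)^2}\omega e^{-\omega/2}.\qquad∎$$

*Proof of Theorem 6.* Let $\omega=\varepsilon L$ and $\mathcal B=\sqrt{1+\varepsilon}\,\mathcal C$. In any Gibbs state, split $Q_0(\mathcal C)$ using $\chi_L$. Apply Lemma 10 to the inner part and (2) to the outer part. This gives
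$$Q_0(\mathcal C)\le Q_0(\mathcal A)+Q_\omega(\mathcal B)+O(1).\tag{12}$$

With $G_{\mathcal A}$ and $G_{\mathcal C}$ independent, consider
$$z(t)=\mathbb E\,Z\big(\sqrt{1-t}\,G_{\mathcal C}+\sqrt t\,G_{\mathcal A};\ \sqrt t\,\mathcal B,\ \omega\big).$$
Gaussian integration by parts, (1), (9) and (12) give
$$z'(t)=\tfrac12\mathbb E\big[Z\cdot\big(Q_0(\mathcal A)-Q_0(\mathcal C)+Q_\omega(\mathcal B)\big)\big]\ge-O(1)\,z(t).$$
We have $z(0)\ge e^{F(\mathcal C)}$ and $z(1)\le e^{F(\mathcal A)}Z(0;\mathcal B,\omega)$. Therefore
$$F(\mathcal C)\le F(\mathcal A)+\log Z(0;\mathcal B,\omega)+O(1).\tag{13}$$

Since $\varepsilon\omega\ge2$, we have $\kappa_{\varepsilon\omega}\le2$. So $Q_{\varepsilon\omega}(\varepsilon\mathcal B)\le Q_0(2\varepsilon\mathcal C)$ in every Gibbs state. The same differentiation shows that
$$t\mapsto\mathbb E\,Z\big(2\varepsilon\sqrt t\,G_{\mathcal C};\ \varepsilon\sqrt{1-t}\,\mathcal B,\ \varepsilon\omega\big)$$
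is nondecreasing. Hence
$$\log Z(0;\varepsilon\mathcal B,\varepsilon\omega)\le\log\mathbb E\operatorname{tr}e^{2\varepsilon G_{\mathcal C}}\le p+2\varepsilon F(\mathcal C).$$

Integrate Lemma 11 over $\beta\in[\varepsilon,1]$, using $\Psi\ge0$. We obtain
$$\log Z(0;\mathcal B,\omega)\le p+2\varepsilon F(\mathcal C)+\Psi+O\big(\sigma(\mathcal C)^2e^{-\varepsilon^2L/2}\big).$$
By Claim 3(b), $\Psi\le(1+\varepsilon)\big(v+v^2/(\omega K)\big)$. Substituting into (13) proves the theorem. ∎

## Appendix D. Proof of Theorem 5

Normalize so that $\sigma(\mathcal A)=1$, and let $b=4\sqrt p$. Call a system *flat* if it has the form $(m^{-1/2}X_i)_{i\le m}$ with $\|X_i\|\le b$.

### D.1 Two sampling lemmas

**Lemma 12.** *In deterministic polynomial time one can find a flat system $\mathcal B_0$ of $m_0$ matrices with $\|\Gamma_{\mathcal B_0}-\Gamma_{\mathcal A}\|\le m_0^{-1/4}$.*

*Proof.* Let $X_1,\dots,X_{m_0}$ be independent copies of $\sum_i\pm A_i$. Then
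$$\mathbb E\|\Gamma_{\mathcal B_0}-\Gamma_{\mathcal A}\|_F^2\le\mathbb E\|X_1\|_F^4/m_0\le3n^2/m_0 .$$
By Markov's inequality, the approximation fails with probability at most $3/\sqrt n$. This bound is the expectation of a quartic polynomial in the signs, whose conditional expectations are computable.

The matrix Rademacher bound [17] gives $\Pr[\|X_t\|>b]\le2ne^{-8p}$. It has the usual estimator
$$e^{-b^2}\sum_\pm\operatorname{tr}\exp\Big(\pm bX+\frac{b^2}2\sum_{i\text{ unfixed}}A_i^2\Big),$$
where $X$ is the part of $X_t$ already fixed. The sum of all these estimators starts below $1$. Fix the signs one at a time without increasing it. ∎

**Lemma 13.** *Let $\mathcal B$ be flat with $m\le n^5$ matrices. Let $1\le K\le p$ and $m'\ge e^{\ell^2}$. In time polynomial in $n$, $m'$ and $(m+1)^K$, one can find a flat system $\mathcal B'$ of $m'$ matrices with*
$$\|\Gamma_{\mathcal B'}-\Gamma_{\mathcal B}\|=O\big(p^{3/2}/\sqrt{m'}\big),\qquad v_K(\mathcal B')\le(1+1/p)\max\{v_K(\mathcal B),1\}.$$

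*Proof.* For a probability vector $\mu$ on $[m]$, let $V_\mu=\sum_i\sqrt{\mu_i}X_i(a_i+a_i^*)$. Let $T_\mu$ be its compression to $N\le K$, which has dimension $d=e^{O(p^2)}$. Put
$$k=2\lceil p^4\rceil,\qquad\Phi(\mu)=1+\operatorname{tr}T_\mu^k .$$

*Smoothness of $\Phi$.* Call a *word* the trace of a product of $k$ factors, each equal to $V_\mu$ or to some $X_i$, separated cyclically by cutoffs $\mathbf 1[N\le K']$ with $K'\le K$. In any term contributing to a word, $a_i$ and $a_i^*$ occur equally often. So a word is a polynomial in $\mu$. For $\mu_i>0$, its derivative in $\mu_i$ is the sum of all ways to replace one factor $V_\mu$ by $\mu_i^{-1/2}X_ia_i$.

Move this $a_i$ around the trace using
$$a_i\mathbf 1[N\le K']=\mathbf 1[N\le K'-1]a_i,\qquad a_iV_\mu=V_\mu a_i+\sqrt{\mu_i}X_i .$$
After $K+1$ turns the cutoffs vanish. So the derivative is a sum of at most $k^2(K+1)$ words, in each of which two more factors have become $X_i$. By continuity this also holds at $\mu_i=0$.

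By Hölder's inequality, a word in which $q\le4$ factors have been replaced has absolute value at most
$$b^qd^{q/k}(\operatorname{tr}T_\mu^k)^{1-q/k}\le2b^q\Phi(\mu).$$
Thus, in any direction of $\ell_1$-norm at most $2$, the first two derivatives of $\Phi$ are bounded in absolute value by $p^{O(1)}\Phi$.

*Sampling.* Start from the uniform vector $\mu^0$. For $t=1,\dots,m'$, choose an index $i_t$ and put
$$\mu^t=\mu^{t-1}+(e_{i_t}-\mu^0)/m'.$$
Each $\mu^t$ is a probability vector. If $i_t$ is uniform, the increment has mean zero. Taylor's theorem then gives
$$\mathbb E\,\Phi(\mu^t)\le\big(1+p^{O(1)}/m'^2\big)\Phi(\mu^{t-1}).$$
The product of these $m'$ factors is at most $2$.

Also consider
$$\operatorname{tr}\cosh\Big(\theta\sum_{s\le t}(X_{i_s}\otimes X_{i_s}-\Gamma_{\mathcal B})\Big),\qquad\theta=b^{-2}\sqrt{p/m'} .$$
It starts at $n^2$. By Golden–Thompson, it grows in expectation by at most a factor $1+4p/m'$ per step.

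Divide each of the two potentials by its initial value and by its accumulated growth factors. Their sum is then a supermartingale starting at $2$. Choose each $i_t$ to minimize this sum, and let $\mathcal B'=(m'^{-1/2}X_{i_t})_t$.

The second potential gives $\|\Gamma_{\mathcal B'}-\Gamma_{\mathcal B}\|=O(p/(\theta m'))$, as required. The first gives
$$v_K(\mathcal B')^k\le\Phi(\mu^{m'})\le4\Phi(\mu^0)\le8d\max\{v_K(\mathcal B),1\}^k .$$
Finally, $(8d)^{1/k}\le1+1/p$. ∎

### D.2 The height of the ladder

Take $\mathcal B_0$ from Lemma 12, and obtain $\mathcal B_{j+1}$ from $\mathcal B_j$ by Lemma 13 with $m'=m_{j+1}$. The errors in $\Gamma$ up to level $j$ sum to at most $2m_j^{-1/4}$, so this is a ladder. It remains to choose the values of $K$ and bound the height.

Let $\Lambda=\Lambda(\mathcal A)$ and $\lambda_0=2\Lambda/p$. For every $\lambda\ge\lambda_0$,
$$F(\mathcal A/\lambda)\le p\qquad\text{and}\qquad1/\lambda\le p .$$

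For a state on $\mathbb C^n$ alone, $\|\rho^s\|_F\|\rho^{1-s}\|_F\le\sqrt n$. Hence
$$|Q_0(\mathcal B_0/\lambda_0)-Q_0(\mathcal A/\lambda_0)|\le\sqrt n\,p^2n^{-5/4}\le1 .$$
Gaussian interpolation gives $\mathbb E\operatorname{tr}e^{G_{\mathcal B_0}/\lambda_0}\le e\,\mathbb E\operatorname{tr}e^{G_{\mathcal A}/\lambda_0}$, and so
$$F(\mathcal B_0/\lambda_0)\le3p .\tag{14}$$

**Existence.** Use $K=\lfloor p\rfloor$ at every level, ignoring the running time. By (14) and Claim 3(a), $v_K(\mathcal B_0)\le10\Lambda$. Lemma 13 then gives $v_K(\mathcal B_j)=O(\Lambda)$ for all $j$. Since $K_j\le K$, the height is $O(\Lambda)$.

**Polynomial time.** We may assume $\varepsilon\le1/4$. To construct $\mathcal B_{j+1}$, use
$$L=\tfrac15\log m_{j+1},\qquad K=\Big\lceil\frac p{\varepsilon^3L}\Big\rceil .$$
For large $n$ we have $K\le p$ and $(m_j+1)^K=n^{O(\varepsilon^{-3})}$.

We claim that for an absolute constant $C$, with $\lambda_j=(1+C\varepsilon)^j\lambda_0$,
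$$F(\mathcal B_j/\lambda_j)\le p/\varepsilon .\tag{15}$$
For $j=0$ this follows from (14). Assume it for $j$, and let $\mathcal C=\mathcal B_{j+1}/\lambda_j$. By Claim 3(a) and Lemma 13,
$$v=v_K(\mathcal C)\le(1+1/p)(p/\varepsilon+2p)\le p/\varepsilon+3p .$$
In particular, $v^2/(\varepsilon LK)=O(p)$. For large $n$ we also have $L\ge2/\varepsilon^2$,
$$\|\Gamma_{\mathcal C}-\Gamma_{\mathcal A/\lambda_j}\|\le2p^2m_{j+1}^{-1/4}\le e^{-L},\qquad\sigma(\mathcal C)^2e^{-\varepsilon^2L/2}\le b^2p^2e^{-\varepsilon^2\ell^2/10}\le1 .$$
Theorem 6 now gives
$$(1-2\varepsilon)F(\mathcal C)\le p/\varepsilon+O(p),$$
with an absolute implied constant. Hence $F(\mathcal C)\le(1+C\varepsilon)p/\varepsilon$. Dividing $\mathcal C$ by $1+C\varepsilon$ and using the convexity of $F$ proves (15) for $j+1$.

By (15) and Claim 3(a), the height is at most
$$1+\lambda_r(p/\varepsilon+2p)=O\big(\varepsilon^{-1}(1+C\varepsilon)^{3\ell}\Lambda\big)=O\big(\varepsilon^{-1}p^{3C\varepsilon}\Lambda\big).$$
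Replacing $\varepsilon$ by $\varepsilon/(3C)$ completes the proof. ∎
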